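\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A Cancellation Identity for Posted Prices\\
in Stationary Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary with finite storage trades nonperishing items with
single-unit sellers and with buyers whose valuations are maxima of
nonnegative additive functions (XOS). Agents of finitely many types arrive in
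independent Poisson streams. Cohen recently proved that one fixed price per
item, used for both buying and selling, earns half the long-run gains from
trade of a clairvoyant intermediary with unlimited storage. The result holds
for all finite positive capacities and all tie-breaking rules that do not see
the future.

We give a simpler proof, for the same prices and with the same finite-horizon
bound. We write purchases and sales alike as signed vectors. Cohen's price is
then the mean value of an item to the agents who trade it in a flow
relaxation. The inventory enters our surplus bound only through deviations
from this mean, so it cancels. One identity replaces the separate buyer and
seller estimates and the analysis of how often items are in stock. The same
proof covers sellers of bundles whose costs are minima of nonnegative
additive functions. We also reprove that Cohen's prices are computable in
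polynomial time from rational data and exact demand and XOS oracles. That
part still uses the ellipsoid method.
\end{abstract}

\section{Introduction}

An intermediary posts a price for each of several items and never changes it.
Sellers may sell at that price while there is room in storage, and buyers may
take any bundle that is in stock. The goal is to maximize gains from trade,
the value delivered to buyers less the costs borne by sellers. The inventory
process is complicated: a buyer who misses one item may substitute another,
and ties may be resolved using the whole history. Cohen~\cite{Cohen26} showed
that suitable prices nevertheless achieve half of the unlimited-storage
optimum when buyers are XOS. His proof bounds buyer utility and seller surplus
separately, and weights the bounds by the fractions of time that each item has
stock and has room. We show that the inventory can be eliminated algebraically
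before time is considered at all.

\paragraph*{A motivating example.}
Take one item and one storage slot. Each arrival is equally likely to be a
seller of cost \(a\) or a buyer of value \(b>a\). No policy can gain more than
\((b-a)/2\) per arrival. Post the price \((a+b)/2\). A full slot serves a
buyer and an empty slot serves a seller. In both states the next agent trades
with probability \(1/2\) and then has utility \((b-a)/2\). Expected utility per
arrival is thus \((b-a)/4\), and we never need to know which state is more
common.

\paragraph*{The cancellation principle.}
In general, describe a trade by a vector \(X\in\{-1,0,1\}^m\) of the units an
agent receives. Put \(s_j=1\) if item \(j\) is in stock and \(s_j=-1\)
otherwise. The trade with coordinates
\[
\tfrac12X_j+\tfrac12s_j\abs{X_j}
\]
can always be executed. Draw \(X\) from an optimal plan that ignores storage.
The first term yields half the value of the plan. The second term is the only
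one that involves the inventory, and it contributes zero when each item is
priced at its mean value to those who trade it.

\subsection{Our contributions}

We reprove the main result of~\cite{Cohen26}, stated there informally as
Theorem~1.1 and formally as Theorems~3.5 and~3.8.

\begin{theorem}[Cohen's multi-item result, informal]
Suppose finitely many types of single-unit sellers and XOS buyers arrive in
independent Poisson streams. For all finite capacities of at least one and all
nonanticipatory tie-breaking rules, the contribution-balanced prices of an
optimal flow earn at least half the long-run gain of the clairvoyant
unlimited-storage benchmark. Given rational data and exact polynomial-time
demand and XOS oracles, these prices can be computed in polynomial time.
\end{theorem}

The core of the proof is identity~\eqref{eq:identity}. It shows that in every
inventory state, the next agent expects a utility of at least half the flow
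value per arrival. Summing over arrivals gives the guarantee. The only outside
fact used for this is the usual description of merged Poisson streams. The
computational claim uses standard linear programming results, which we state
in Section~\ref{sec:computation}. No lemma of~\cite{Cohen26} is assumed.

Since the proof does not distinguish buyers from sellers, it also applies to
certain sellers of bundles and to agents who buy and sell in one visit
(Corollary~\ref{cor:general}). We do not revisit the other results
of~\cite{Cohen26}, on rate-balanced prices and on attaining the flow value
with unlimited storage. The main theorem does not depend on them.

\subsection{Related work}

\paragraph*{Stationary two-sided markets.}
The model, the flow relaxation, the prices, and the accounting of gain as
utility minus the price of unsold stock are all due to Cohen~\cite{Cohen26}.
We know of no other proof of his theorem. In the earlier stationary prophet
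models of Kessel et al.~\cite{KSSW22} and Patel and Wajc~\cite{PW24}, supply
arrives without being bought and may perish.

\paragraph*{XOS posted prices.}
Pricing at half the benchmark appears in Kleinberg and Weinberg~\cite{KW12}.
Feldman, Gravin, and Lucier~\cite{FGL15} extended it to XOS auctions. They
bound a buyer's utility by offering her the available part of a reference
bundle, valued by a supporting clause. Both Cohen's proof and ours use this
comparison. Braun and Kesselheim~\cite{BK23} reduce the one-sided guarantee to
one inequality for each set of sold items, and our Lemma~\ref{lem:state} is a
two-sided statement of that kind. Signed trade vectors are standard in the
theory of exchange economies. Our addition is to use them to write the
available part of a reference trade as half that trade plus a term that
cancels.

\paragraph*{Trading models.}
Correa et al.~\cite{CCDHOS23}, Aggarwal et al.~\cite{AGWZ26}, and Chen et
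al.~\cite{CHWY26} prove prophet inequalities for buying and selling over a
finite horizon. Braun and Kesselheim~\cite{BK21} use prophet-inequality prices
in one-shot strategic two-sided markets. None of their results is needed here.

\paragraph*{Demand queries.}
Blumrosen and Nisan~\cite{BN09} solve the configuration linear program by
running the ellipsoid method on its dual and keeping the bundles found along
the way. Section~\ref{sec:computation} follows their method, and we claim no
novelty for it.

\subsection{Organization}

Section~\ref{sec:main} gives the model, the identity, the guarantee, and the
algorithm, with all proofs. Section~\ref{sec:comparison} compares the argument
with Cohen's and records the extension to more general agents.

\section{Mean prices for XOS markets}
\label{sec:main}

\subsection{Model, signed trades, and flow benchmark}

The items are \(M=\{1,\ldots,m\}\), and item \(j\) has a finite integer
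capacity \(C_j\ge1\). Inventory starts empty. There is a finite set \(I\) of
agent types, and type \(i\) arrives in an independent Poisson stream of rate
\(\rho_i>0\). Types of rate zero play no role and are omitted. We choose the
unit of time so that \(\sum_i\rho_i=1\). This affects none of the claims
below, and the prices do not depend on the unit.

A \emph{trade} is a vector \(x\in\{-1,0,1\}^M\) of the units the agent
receives. Type \(i\) has a menu \(\mathcal X_i\) of trades and a value
\(v_i(x)\) for each.
\begin{itemize}
\item A \emph{buyer} has menu \(\{0,1\}^M\). Its value is XOS, that is,
\(v_i(x)=\max_w w\cdot x\) over a finite family of clauses \(w\in\R_+^M\).
\item A \emph{seller} of item \(j\) with cost \(a_i\ge0\) has menu
\(\{0,-e_j\}\), with \(v_i(0)=0\) and \(v_i(-e_j)=-a_i\). Here \(e_j\) is the
\(j\)th unit vector.
\end{itemize}
Call \(x'\) a \emph{part} of \(x\) if it is obtained by setting some
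coordinates of \(x\) to zero. Menus are closed under taking parts, and each
\(x\in\mathcal X_i\) has a \emph{supporting vector} \(w^{ix}\in\R_+^M\) with
\begin{equation}
v_i(x)=w^{ix}\cdot x,
\qquad
v_i(x')\ge w^{ix}\cdot x'
\quad\text{for every part }x'\text{ of }x.
\label{eq:support}
\end{equation}
For a buyer take any clause that attains the maximum at \(x\). For a seller
take \(a_ie_j\).

A policy assigns to each arrival a trade from its menu, possibly zero. Its
gain, \(\gain(0,T)\), is the total value of the trades made by time \(T\), and
its long-run gain is \(G=\liminf_{T\to\infty}\E[\gain(0,T)]/T\). The inventory
\(N(T)\) is minus the sum of these trades. The benchmark \(\OPT\) is the
supremum of \(G\) over policies that know the future and need only keep
\(N\ge0\).

A trade \(x\) is \emph{feasible} at inventory \(N\) if \(0\le N-x\le C\).
Under posted prices \(p\in\R_+^M\), each arriving agent takes a feasible trade
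from its menu that maximizes its utility \(v_i(x)-p\cdot x\). Write \(u_i(N)\)
for this maximum. It is nonnegative because the zero trade is feasible. Ties
are broken by any \emph{nonanticipatory} rule: the choice may depend on the
times and types of the current and earlier arrivals, and on randomness
independent of the arrivals.

A \emph{flow} is a vector of rates \(f_{ix}\ge0\), indexed by \(i\in I\) and
\(x\in\mathcal X_i\), such that
\begin{equation}
\sum_xf_{ix}=\rho_i\quad\text{for all }i,
\qquad
\sum_{i,x}f_{ix}\,x\le0.
\label{eq:flow}
\end{equation}
The second condition says that no item is handed out faster than it is
bought. The value of \(f\) is \(V(f)=\sum_{i,x}f_{ix}v_i(x)\), and \(\LP\) is
the largest value of a flow.

\begin{lemma}[Flow upper bound]
\label{lem:upper}
\(\OPT\le\LP\).
\end{lemma}

\begin{proof}
Fix a policy and \(T>0\). Let \(Tf_{ix}\) be the expected number of type-\(i\)
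arrivals that make trade \(x\) by time \(T\). Then \(\sum_xf_{ix}=\rho_i\) and
\(\sum_{i,x}f_{ix}x=-\E[N(T)]/T\le0\). So \(f\) is a flow, and
\(\E[\gain(0,T)]/T=V(f)\le\LP\).
\end{proof}

\subsection{The cancellation identity}

Fix a flow \(f\) and supporting vectors. The rates sum to one, so \(f\) is a
probability distribution. Draw a type and trade \((\theta,X)\) from it, and
let \(w=w^{\theta X}\). By~\eqref{eq:support} and~\eqref{eq:flow}, the type
\(\theta\) has law \(\rho\), and
\[
\E[w\cdot X]=V(f),\qquad \E[X]\le0.
\]
Define the \emph{mean prices} of \(f\) by
\begin{equation}
p_j:=\E\bigl[w_j\bigm|X_j\ne0\bigr],
\label{eq:price}
\end{equation}
with \(p_j:=0\) if item \(j\) is never traded. Then \(p\ge0\), and
\begin{equation}
\E\bigl[(w_j-p_j)\abs{X_j}\bigr]=0\qquad\text{for every }j.
\label{eq:centered}
\end{equation}

\begin{lemma}[Half the flow value in every state]
\label{lem:state}
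Under the mean prices of \(f\), every inventory \(N\) with \(0\le N\le C\)
satisfies
\[
\sum_i\rho_iu_i(N)\ge\tfrac12V(f).
\]
\end{lemma}

\begin{proof}
Let \(s_j=1\) if \(N_j>0\) and \(s_j=-1\) if \(N_j=0\), and put
\[
Y_j:=\tfrac12\bigl(X_j+s_j\abs{X_j}\bigr).
\]
Thus \(Y_j=X_j\) when \(X_j=s_j\), and \(Y_j=0\) otherwise, so \(Y\) is a part
of \(X\). It removes only items that are in stock and adds only to items that
are out of stock. As \(C_j\ge1\), it is feasible, and~\eqref{eq:support} gives
\(u_\theta(N)\ge(w-p)\cdot Y\). Now
\begin{equation}
2\,\E\bigl[(w-p)\cdot Y\bigr]
=\underbrace{\E[w\cdot X]}_{=\,V(f)}
-\underbrace{p\cdot\E[X]}_{\le\,0}
+\sum_js_j\underbrace{\E\bigl[(w_j-p_j)\abs{X_j}\bigr]}_{=\,0}.
\label{eq:identity}
\end{equation}
Hence \(\sum_i\rho_iu_i(N)=\E[u_\theta(N)]\ge V(f)/2\).
\end{proof}

\subsection{The one-half guarantee}

\begin{theorem}[Multi-item guarantee]
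\label{thm:main}
Let \(p\) be the mean prices of a flow \(f\). For all finite capacities
\(C_j\ge1\), every nonanticipatory tie-breaking rule, and every \(T>0\), the
posted-price policy started empty satisfies
\[
\E[\gain(0,T)]\ge\frac T2V(f)-\sum_jp_jC_j.
\]
Hence \(G\ge V(f)/2\). If \(f\) is optimal, then \(G\ge\LP/2\ge\OPT/2\).
\end{theorem}

\begin{proof}
The merged arrival times \(\tau_1<\tau_2<\cdots\) form a Poisson process of
rate one. The types \(\theta_1,\theta_2,\ldots\) are independent draws from
\(\rho\), independent of the times~\cite{Kingman93}. Let \(N^n\) be the
inventory that the \(n\)th agent finds. Since tie-breaking is nonanticipatory,
\(\theta_n\) is independent of \((\tau_n,N^n)\).

However ties are broken, the \(n\)th agent has utility \(u_{\theta_n}(N^n)\).
Value is utility plus payment, and the trades made by time \(T\) sum to
\(-N(T)\). Therefore
\[
\gain(0,T)=\sum_{n:\,\tau_n\le T}u_{\theta_n}(N^n)-p\cdot N(T).
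\]
The utilities are nonnegative, so we may take expectations term by term.
Conditioning on \((\tau_n,N^n)\) and applying Lemma~\ref{lem:state} gives
\[
\E[\gain(0,T)]
\ge\frac{V(f)}2\sum_n\Pr[\tau_n\le T]-p\cdot C
=\frac T2V(f)-p\cdot C.
\]
Divide by \(T\), let \(T\to\infty\), and use Lemma~\ref{lem:upper} for the last
claim.
\end{proof}

\paragraph*{Agreement with Cohen's statement.}
Call a flow \emph{tight} if \(\sum_{i,x}f_{ix}x=0\). The feasible solutions of
Cohen's relaxation are the tight flows, with unused arrival rate placed on the
zero trade. Any flow can be made tight without lowering its value: for each
item \(j\) bought in excess, move the excess seller rate from \(-e_j\) to
\(0\). So the two relaxations have the same optimum.

In a tight flow, item \(j\) is bought and handed out at a common rate
\(\phi_j\). Let \(W_j\) be the rate of supporting-clause value that its buyers
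assign to it, and \(A_j\) the rate of cost incurred by its sellers. Then
\(\E\abs{X_j}=2\phi_j\) and \(\E[w_j\abs{X_j}]=W_j+A_j\).
Thus~\eqref{eq:price} reads
\[
p_j=\frac{W_j+A_j}{2\phi_j},
\]
with \(p_j=0\) when \(\phi_j=0\). This is the contribution-balanced price, so
Theorem~\ref{thm:main} contains Theorem~3.5 of~\cite{Cohen26}.

\subsection{Computation in polynomial time}
\label{sec:computation}

We use the oracle model of~\cite{Cohen26}. Rates and costs are rational. For
each buyer type, a \emph{demand oracle} returns a utility-maximizing bundle at
given nonnegative rational prices. An \emph{XOS oracle} returns a clause that
attains the value of a given bundle. Both are exact and run in polynomial
time. The clauses returned are rational, with encoding length bounded by a
fixed polynomial in the size of the instance.

We rely on two standard results~\cite{GLS88}. First, an optimal vertex of an
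explicit rational linear program over a nonempty polytope can be found in
polynomial time. The second is the ellipsoid theorem
\cite[Theorem~6.4.9]{GLS88}. Let \(P\subseteq\R^d\) be defined by rational
inequalities, each of encoding length at most a given bound \(\ell\). Suppose
an oracle, given a rational point, either confirms that it lies in \(P\) or
returns a defining inequality that it violates. Then a deterministic
algorithm, which accesses \(P\) only through \(d\), \(\ell\), and the oracle,
optimizes a rational linear objective over \(P\) exactly. Its running time and
number of queries are polynomial in \(d\), \(\ell\), and the length of the
objective.

\begin{theorem}[Computability]
\label{thm:compute}
In this oracle model, an optimal tight flow and its mean prices can be
computed in polynomial time. The flow has at most \(d:=\abs I+m\) positive
rates on nonzero trades. A buyer's choice at these prices can be found with
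one demand query.
\end{theorem}

\begin{proof}
The flows form a nonempty polytope, so the dual program
\[
\min\Bigl\{\sum_i\rho_i\alpha_i:\ \mu\ge0,\quad
\alpha_i\ge v_i(x)-\mu\cdot x\ \text{ for all }i\in I,\ x\in\mathcal X_i\Bigr\}
\]
has optimum \(\LP\). Each constraint has polynomial encoding length. To test a
point \((\alpha,\mu)\), check \(\mu\ge0\) and then check, for each type, only
its best trade at prices \(\mu\). For a seller this is a comparison. For a
buyer it takes a demand query, and an XOS query to evaluate the answer. The
ellipsoid theorem therefore solves the dual in polynomial time.

Let \(F\) consist of the pairs \((i,x)\) whose constraints were returned
during this run, together with all pairs \((i,0)\) and all seller pairs. Keep
only \(\mu\ge0\) and the constraints in \(F\). Every oracle answer remains
correct for this smaller dual, so the same run solves it, and its optimum is
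also \(\LP\). By duality, some flow supported on \(F\) has value \(\LP\).

Find an optimal vertex of the explicit program~\eqref{eq:flow} restricted to
\(F\). It has at most \(d\) positive entries, since there are \(d\)
constraints besides nonnegativity. Making it tight raises only rates of zero
trades. One XOS query for each bundle in use then gives~\eqref{eq:price}.

Finally, to find the choice of a type-\(i\) buyer, query its demand after
repricing each out-of-stock item at \(1+v_i(1,\ldots,1)\), a number obtained
in advance from the XOS oracle. Any bundle containing such an item has
negative utility.
\end{proof}

\section{The two proofs: comparison and open directions}
\label{sec:comparison}

Equation~\eqref{eq:centered} is Cohen's balance condition in symmetric form.
He uses it to equalize two lower bounds, which are then averaged over the
inventory process. We use it as an exact cancellation in a fixed state. The
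table lists the steps that this and the signed notation remove.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.13\textwidth}p{0.46\textwidth}p{0.31\textwidth}}
Step & Proof in~\cite{Cohen26} & Proof here\\
\hline
Surplus
& Two potentials per item, with separate buyer and seller bounds (proofs of
Lemmas~3.1 and~3.2)
& Identity~\eqref{eq:identity}\\
Inventory
& Two occupation fractions per item, a bound on their sum, and truncation of
negative contributions
& Not needed\\
Arrivals
& A sampling formula for predictable processes (Lemma~A.1)
& The next type is independent of the inventory\\
Benchmark
& Matching allocated units to earlier purchases (Appendix~A.2)
& Expected trade counts are already a flow
\end{tabular}
\end{center}

Cohen's decomposition has a use that ours lacks. It applies to arbitrary
nonnegative prices, and he also needs it for rate balance.
Identity~\eqref{eq:identity} cancels only at the mean prices.

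\paragraph*{More general agents.}
The proofs of Lemmas~\ref{lem:upper} and~\ref{lem:state} and
Theorem~\ref{thm:main} use nothing about the types except closure under parts
and~\eqref{eq:support}. They therefore prove the following as written.

\begin{corollary}[Signed trades]
\label{cor:general}
Theorem~\ref{thm:main} holds for any finite set of types whose menus are
nonempty subsets of \(\{-1,0,1\}^M\), are closed under taking parts, and have
nonnegative supporting vectors as in~\eqref{eq:support}.
\end{corollary}

One example is a seller of bundles whose cost is a minimum of finitely many
nonnegative additive functions. The function attaining the minimum is a
supporting vector. Another is an agent who buys some items and sells others,
with value \(\max_ww\cdot x\) over finitely many nonnegative vectors \(w\).

\paragraph*{Open directions.}
The trade \(Y\) depends only on which items are out of stock, so it gains
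nothing from larger capacities. Cohen's question of whether static prices can
guarantee more than one half when all capacities are large is not addressed
here. It would also be interesting to compute prices with the exact factor
\(1/2\) without solving the flow relaxation.

\section*{Declaration of AI Assistance}

This paper, including its proofs, was produced by an AI system. It has not
been checked by a human referee.

\end{document}
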